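# Throughput-Maximizing Sensing Keeps Half of the Optimal Delay Exponent on I.I.D. Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hardware-constrained Dynamic Spectrum Access (DSA), the sensing policy that maximizes mean throughput need not maximize the Large Deviations (LD) exponent of the queuing delay. This paper determines how much it can lose. Channels are independent and equally likely to be idle, and policies do not observe the queue. We prove that every throughput-maximizing policy attains at least one half of the optimal exponent, simultaneously for all arrival processes. The constant is sharp when the period need not be an integer number of sensing slots. We also determine the exact worst-case fraction in the wideband limit, where the idle probability is fixed and the number of channels equals the number of slots per period. This fraction is at least 0.9 and strictly below 1. With unequal idle probabilities, no positive constant is valid.

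## I. Introduction

A Secondary User (SU) with a single radio senses channels one at a time and then transmits on those found idle. Each extra sensing slot may add a channel, but it shortens the transmission. Jia, Zhang and Shen [2] treated this trade-off as an optimal stopping problem for mean throughput. Vassilaras and Alexandropoulos [1] replaced throughput by a Quality of Service (QoS) objective, the LD exponent of the probability of excessive delay. Their optimal policy depends on the log-moment generating function of the traffic, whereas a throughput-maximizing policy needs no traffic information. They observed numerically that the latter is often, but not always, close to optimal. They gave no bound on the gap.

Several related comparisons are known. In [3], the effective capacity of [4] is analyzed for cognitive radio links. In [5], one policy is shown to be both throughput optimal and delay optimal in a different model, in which one channel is sensed per slot. In [6], throughput is compared with file transfer time as a criterion for channel selection. On the optimal stopping side, [7] solves the Poisson analogue of the throughput problem. In [8], a general theory of risk-sensitive stopping is developed, and a more risk-averse decision maker is shown to stop no later. That result orders the stopping times but does not bound the cost of using the wrong one. We know of no earlier constant-factor guarantee for the model of [1].

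In this paper, we ask what fraction of the optimal exponent survives, in the worst case, if the SU ignores its traffic and maximizes throughput. For the i.i.d. channels and queue-independent policies of [1], the answer is exactly $1/2$ when the period length is arbitrary (Theorem 1). The lower bound also covers integer period lengths, but we do not claim that it is sharp for them. Theorem 2 gives the exact answer in the wideband limit.

## II. Problem Formulation

There are $W$ channels. Each is idle with probability $p\in(0,1)$, independently across channels and periods. Put $q=1-p$ and $\lambda=-\log q$. A period lasts $K\ge W$ sensing slots, where $K$ is real. Let $I_k$ be the number of idle channels among the first $k$ sensed.

A policy $\mathbf D$ is a stopping time $\nu\le W$, possibly randomized, applied afresh in each period. This includes the policies and relaxed policies of [1]. After normalizing the packet size, the service in one period is $R=I_\nu(K-\nu)$. Its effective capacity is
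$$C_\theta(\mathbf D)=-\frac1\theta\log \mathbb E\,e^{-\theta R},\qquad\theta>0 .$$
The function $C_\theta$ is nonincreasing in $\theta$. The function $\theta C_\theta$ is nondecreasing, and it is at most $W\lambda$ because $\mathbb P\{R=0\}\ge q^W$.

An *arrival process* is independent of the channels. Its limiting log-moment generating function $\Lambda_A$ is assumed finite and convex, with $\Lambda_A(0)=0$ and positive slope at $0$. Finite irreducible Markov arrivals of positive mean qualify. Define
$$\theta^*(\mathbf D)=\max\{\theta\ge0:\Lambda_A(\theta)\le\theta C_\theta(\mathbf D)\},\qquad \delta(\mathbf D)=\Lambda_A(\theta^*(\mathbf D)).$$
These are the usual LD exponents of the queue length and of the delay. (The approximation in [1] is written with the product $\theta^*\delta$. For that product, our constants should be squared.)

We say that $\mathbf T$ is *$\rho$-optimal* if
$$\theta^*(\mathbf T)\ge\rho\,\theta^*(\mathbf D)\quad\text{and}\quad\delta(\mathbf T)\ge\rho\,\delta(\mathbf D)\tag{1}$$
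for every policy $\mathbf D$ and every arrival process.

**Lemma 1.** Let $0<\rho\le1$. A policy $\mathbf T$ is $\rho$-optimal if $C_{\rho\theta}(\mathbf T)\ge C_\theta(\mathbf D)$ for all $\theta>0$ and all $\mathbf D$. Otherwise, both inequalities in (1) fail for some $\mathbf D$ and some constant-rate arrivals.

*Proof:* For $\theta=\theta^*(\mathbf D)>0$, convexity gives
$$\Lambda_A(\rho\theta)\le\rho\Lambda_A(\theta)=\rho\theta C_\theta(\mathbf D)\le\rho\theta C_{\rho\theta}(\mathbf T).$$
Hence $\theta^*(\mathbf T)\ge\rho\theta$ and $\delta(\mathbf T)\ge\rho\theta C_{\rho\theta}(\mathbf T)\ge\rho\delta(\mathbf D)$. If instead $C_{\rho\theta}(\mathbf T)<C_\theta(\mathbf D)=r$, constant arrivals at rate $r$ give $\theta^*(\mathbf T)<\rho\theta\le\rho\theta^*(\mathbf D)$, and $\delta=r\theta^*$. ∎

The throughput-maximizing policies follow from the classical monotone stopping argument (cf. [7]). We have
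$$\mathbb ER=\mathbb E\sum_{k<\nu}d_k,\qquad d_k=p(K-k-1)-I_k,$$
and the drift $d_k$ decreases by at least $p$ at each step. Thus a policy maximizes throughput exactly when, for $k<W$, it continues if $d_k>0$ and stops if $d_k<0$.

Let $\mathbf T_0$ be the maximizer that continues when $d_k=0$. Its service equals that of any other maximizer $\mathbf T$ plus an increment of conditional mean zero. By Jensen's inequality, $C_\theta(\mathbf T)\ge C_\theta(\mathbf T_0)$. It therefore suffices to prove lower bounds for $\mathbf T_0$.

## III. Bounding the Loss in the LD Exponent

We compare the best policy at parameter $\theta$ with $\mathbf T_0$ at parameter $\eta=\rho\theta$. Lowering the parameter makes each sensing step more valuable. We record this gain as a credit for each idle channel found. We then show that, for $\rho=1/2$, the credit covers everything that $\mathbf T_0$ loses by sensing too long.

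### A. Value functions

Write $(s,n)$ for the state with $s\ge0$ idle channels found and $n$ slots left. Here $n$ lies on the *grid* $\{n_0,n_0+1,\dots,K\}$, where $n_0=K-W$. Let
$$g(z)=-\log(q+pe^{-z}),\qquad \gamma_\theta(x)=g(\theta x)/\theta .$$
The function $g$ is strictly concave, with $g'(0)=p$, $g'=1-qe^{g}\in(0,1)$ and $g<\lambda$.

A reward equal to $u'$ with probability $p$, and to $u$ otherwise, has effective capacity $u+\gamma_\theta(u'-u)$. This expression is increasing in both $u$ and $u'$.

Let $U(s,n)$ be the largest effective capacity from $(s,n)$ at parameter $\theta$, and put $\Delta(s,n)=U(s+1,n)-U(s,n)$. Standard backward induction (see, e.g., [8]) gives $U(s,n_0)=sn_0$ and
$$U(s,n+1)=\max\{s(n+1),\;U(s,n)+\gamma_\theta(\Delta(s,n))\}.\tag{2}$$

Let $V(s,n)$ be the effective capacity of $\mathbf T_0$ from $(s,n)$ at parameter $\eta$. It equals $sn$ if $n=n_0$ or $s>p(n-1)$. For $s\le pn$,
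$$V(s,n+1)=V(s,n)+\gamma_\eta\big(V(s+1,n)-V(s,n)\big).\tag{3}$$
The *loss* of $\mathbf T_0$ relative to stopping immediately is $L(s,n)=sn-V(s,n)$.

Where $\mathbf T_0$ stops, no policy has mean service above $sn$. Hence, by Jensen's inequality,
$$U(s,n)>sn\ \Longrightarrow\ \mathbf T_0\text{ continues at }(s,n).\tag{4}$$
This is an instance of [8, Theorem 3.4].

**Lemma 2.** $\Delta(s,n)$ is nonnegative and nondecreasing in both $s$ and $n$, and
$$U(s,n+1)-U(s,n)=\max\{s,\gamma_\theta(\Delta(s,n))\}.\tag{5}$$

*Proof:* Nonnegativity is clear. An optimal rule for $(s,n)$, used from $(s,n+1)$, earns at least $s$ more on every path. So $U(s,n+1)\ge U(s,n)+s\ge s(n+1)$, and (2) gives (5).

Suppose that $U(\cdot,n)$ is convex, as it is for $n=n_0$. The increments in $s$ of the second entry in (2) are
$$\big[\Delta(s,n)-\gamma_\theta(\Delta(s,n))\big]+\gamma_\theta(\Delta(s+1,n)).$$
They are nondecreasing because $0<\gamma_\theta'<1$. Thus $U(\cdot,n+1)$ is a maximum of convex sequences, and is convex.

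Finally, the right side of (5) is nondecreasing in $s$, which gives $\Delta(s,n+1)\ge\Delta(s,n)$. ∎

**Lemma 3.** Let $m$ be a grid point and let $\ell\ge0$. If $L(s',m)\le\ell$ for all $s'\ge s$, then
$$L(s,n)\le\ell+(n-m)\big(s-\gamma_\eta(m)\big)^+\qquad(n\ge m).$$

*Proof:* Put $\mu=\min\{s,\gamma_\eta(m)\}$. We show by induction on $n$ that $V(s',n)\ge s'm-\ell+(n-m)\mu$ for all $s'\ge s$. At a stopping state this follows from $s'\ge\mu$ and $\ell\ge0$. At a continuation state it follows from (3) and $\gamma_\eta(m)\ge\mu$. Now take $s'=s$. ∎

We also need two estimates that are uniform in $p$. Let $J(x)=x/(1-e^{-x})$, an increasing function with $J(0)=1$.

**Lemma 4.** Let $z>0$, $v=g(z)$ and $w=z-v=\log(p+qe^z)$. Then
$$\lambda\le\frac v{1-e^{-w}},\qquad \frac{pz}v\le J(w).$$

*Proof:* We have $qe^v+pe^{-w}=1$. So $\lambda-v=-\log(1-pe^{-w})\le\lambda e^{-w}$, by convexity of $r\mapsto-\log(1-pr)$.

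Also $p=(1-e^{-v})/(1-e^{-z})$, so $pz/v=J(v+w)/J(v)$. The function $\log J$ vanishes at $0$, and its second derivative is $(2\sinh(x/2))^{-2}-x^{-2}<0$. It is therefore subadditive. ∎

### B. The sharp constant one half

In this subsection $\eta=\theta/2$. Define
$$\beta(x)=x-\gamma_\eta^{-1}(\gamma_\theta(x)),\qquad H(x)=x-\frac{\gamma_\eta(x)}p,\qquad \varphi(x)=q(e^{\theta x}-1).$$
The function $\beta$ is the credit mentioned above. It satisfies
$$\gamma_\eta(x-\beta(x))=\gamma_\theta(x).\tag{6}$$

**Lemma 5.** On $[0,\infty)$, $\beta$ is increasing and convex, with $\beta(0)=0$ and $\beta'\ge\varphi/(2+\varphi)$. Moreover,
$$\beta(\xi b)\ge\xi^2H(b)\qquad(b\ge0,\ \tfrac12\le\xi\le1).$$

*Proof:* Put $y=g(\theta x)$. Differentiating (6) gives
$$1-\beta'(x)=\frac{1-qe^y}{1-qe^{y/2}}.$$
This lies in $(0,1]$ and has negative logarithmic derivative in $y$, so $\beta$ is increasing and convex. Furthermore,
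$$\frac{\beta'(x)}{1-\beta'(x)}=\frac{q(1-e^{-y/2})}{e^{-y}-q}\ge\frac{q(1-e^{-y})}{2(e^{-y}-q)}=\frac{\varphi(x)}2 .$$

Direct differentiation gives $H'(x)=\varphi(x/2)/(1+\varphi(x/2))$. Convexity of $\varphi$ gives $\varphi(\xi x)\ge2\xi\varphi(x/2)$. Hence
$$\beta'(\xi x)\ge\frac{\xi\varphi(x/2)}{1+\xi\varphi(x/2)}\ge\xi H'(x).$$
Integrate over $0\le x\le b$. ∎

The next lemma is the main estimate.

**Lemma 6.** At every state, $L(s,n)\le B(s,n):=\sum_{j=0}^{s-1}\beta(\Delta(j,n))$.

*Proof:* The case $s=0$ holds because $V\ge0$. Fix $s\ge1$ and put
$$a=\frac sp>1,\qquad x_n=\frac{U(s,n)-U(0,n)}s=\frac1s\sum_{j<s}\Delta(j,n).$$
Since $\beta$ is convex, it suffices to prove $L(s,n)\le s\beta(x_n)$. By Lemma 2, $x_n$ is nondecreasing and $x_n\ge\Delta(0,n)$, so (5) gives
$$x_{n+1}\ge x_n+1-\gamma_\theta(x_n)/s.\tag{7}$$

Let $m^*$ be the first grid point at which $\gamma_\eta(m^*)\ge s$ or $m^*\ge7a/5$. If there is none, let $m^*=K$.

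The right side of (7) increases with $x_n$. For $n<m^*$ we have $\gamma_\theta(n/2)=\gamma_\eta(n)/2<s/2$. Induction from $x_{n_0}=n_0$ therefore gives
$$x_m\ge m/2\qquad(m\le m^*).\tag{8}$$

*Step 1: $L(s',m)\le s\beta(m/2)$ for all $s'\ge s$ and $m\le m^*$.*

We may assume that $\mathbf T_0$ continues at $(s',m)$. Then $m-1$ is a grid point below $m^*$, so $m<7a/5+1$.

Let $b$ be the least grid point with $b\ge s'/p$. Then $a\le b\le m-1$, and $\mathbf T_0$ stops at $(s'',b)$ for all $s''\ge s'$. Lemma 3 with $\ell=0$, together with $s'\le pb$, gives
$$L(s',m)\le(m-b)\big(s'-\gamma_\eta(b)\big)^+\le(m-b)\frac{s'}bH(b).$$

The integer $j=m-b$ is less than $2b/5+1$. If $j=1$ then $j<b$. If $j\ge2$ then $b>5(j-1)/2\ge j$. Thus $b<m\le2b$, and Lemma 5 gives $\beta(m/2)\ge m^2H(b)/(4b^2)$. It remains to check that
$$s'b(m-b)\le sm^2/4.\tag{9}$$

For $s'=s$, this is the inequality of arithmetic and geometric means.

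For $s'>s$ we have $b>a+1>2m/3$. Also $a+2<m<7a/5+1$, which forces $a>5/2$. The expression $b^2(m-b)$ decreases in $b$ for $b\ge2m/3$, and $(m-a-1)/m^2$ increases in $m$ for $m\le2(a+1)$. Therefore
$$\frac{b^2(m-b)}{m^2}\le\frac{(a+1)^2(m-a-1)}{m^2}\le\Big(\frac{a+1}{7a/5+1}\Big)^2\frac{2a}5\le\frac{49}{81}\cdot\frac{2a}5<\frac a4 .$$
Since $s'/s\le b/a$, this proves (9).

By (8), the lemma holds for $n\le m^*$.

*Step 2: $n>m^*$.*

Step 1, (8) and Lemma 3 give
$$L(s,n)\le s\beta(x_{m^*})+(n-m^*)\big(s-\gamma_\eta(m^*)\big)^+ .$$
If $\gamma_\eta(m^*)\ge s$, we are done. Otherwise $m^*\ge7a/5$. By (7), (8) and convexity, each increment of $s\beta(x_n)$ beyond $m^*$ is at least $\kappa(s-\lambda/\theta)$, where $\kappa=\beta'(m^*/2)$.

Put $t=\theta s$ and $z=\theta m^*/2$, and take $v,w$ as in Lemma 4. Since $\theta\gamma_\eta(m^*)=2v$, it suffices to prove
$$\kappa(t-\lambda)\ge t-2v.\tag{10}$$

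Let $\bar\lambda=v/(1-e^{-w})$. Lemma 4 and the assumptions of this case give $\lambda\le\bar\lambda$ and
$$2(1-e^{-w})\bar\lambda=2v<t\le\tfrac{10}7pz\le\tfrac{10}7w\bar\lambda .$$
Hence $J(w)>7/5>J(\log2)$. So $w>\log2$, and $t>\bar\lambda$. Lemma 5 gives $1-\kappa\le2/(e^w+1)$. Consequently,
$$\begin{aligned}\kappa(t-\lambda)-(t-2v)&\ge(2v-\bar\lambda)-(1-\kappa)(t-\bar\lambda)\\&\ge\frac{\bar\lambda}{e^w+1}\Big(e^w+1-2e^{-w}-\frac{20}7w\Big).\end{aligned}$$
At $w=\log2$ the last bracket equals $2-\frac{20}7\log2>0$. For $w\ge\log 2$ its derivative is at least $3-\frac{20}7>0$. This proves (10). ∎

**Theorem 1.** For all $W\ge1$, all real $K\ge W$ and all $p\in(0,1)$, every throughput-maximizing policy is $\frac12$-optimal. For each $\rho\in(\frac12,1]$ there is an instance, with $W=2$ and real $K$, whose unique throughput-maximizing policy is not $\rho$-optimal.

*Proof:* We prove $V\ge U-B$ by induction on $n$. At $n_0$ we have $V=U$.

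If $U(s,n+1)=s(n+1)$, the claim is Lemma 6. Otherwise $\mathbf T_0$ continues at $(s,n+1)$, by (4). Write $\Delta=\Delta(s,n)$. Then (3), the induction hypothesis, (6) and Lemma 2 give
$$\begin{aligned}V(s,n+1)&\ge U(s,n)-B(s,n)+\gamma_\eta(\Delta-\beta(\Delta))\\&=U(s,n+1)-B(s,n)\\&\ge U(s,n+1)-B(s,n+1).\end{aligned}$$
Since $B(0,K)=0$, we obtain $C_{\theta/2}(\mathbf T_0)\ge C_\theta(\mathbf D)$ for every $\mathbf D$ and $\theta$. Now apply Lemma 1.

For sharpness, take $W=2$ and $K=2+1/p$. Let $\mathbf T$ sense both channels, and let $\mathbf D$ stop at the first idle channel. Both have mean service $2$, and their variances are $2q/p$ and $q(1+q)/p$. As $\theta\downarrow0$,
$$C_\theta(\mathbf D)-C_{\rho\theta}(\mathbf T)=\frac{q}{p}\Big(\rho-\frac{1+q}2\Big)\theta+O(\theta^2).$$
Choose $q<2\rho-1$, and then choose $\theta$ so that this difference is positive. It stays positive if $K$ is increased slightly, which makes $\mathbf T$ the unique throughput maximizer. Lemma 1 completes the proof. ∎

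### C. The wideband limit

The function $M(v)=p\,g^{-1}(v)/v$ increases strictly from $1$ to $\infty$ on $(0,\lambda)$. Define
$$\rho_p=\inf_{u>1}\frac{M^{-1}(2\sqrt u-1)}{M^{-1}(u)} .\tag{11}$$
Define $\rho_0$ by the same formula, with $M_0(v)=-\log(1-v)/v$ in place of $M$.

**Theorem 2.** Fix $p\in(0,1)$ and let $K=W$.

1. If $0<\rho<\rho_p$, then for all large $K$ every throughput-maximizing policy is $\rho$-optimal.
2. If $\rho_p<\rho\le1$, then for all large $K$ none is.
3. We have $0.9\le\rho_0\le\rho_p<1$, and $\rho_p\to\rho_0$ as $p\to0$.

*Proof:* Let $\eta=\rho\theta$. Implied constants may depend on $p$ and $\rho$. We first derive three bounds.

Fix $y>0$, and let $\mathbb Q$ make the channels idle with probability $\tilde p=\gamma_\theta'(y)$. The relative entropy per sensed channel is $\theta(\gamma_\theta(y)-\tilde py)$. Changing measure and applying Jensen's inequality gives
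$$C_\theta(\mathbf D)\le\mathbb E_{\mathbb Q}\big[R+\nu(\gamma_\theta(y)-\tilde py)\big].\tag{12}$$
Wald's second identity gives $\mathbb E_{\mathbb Q}|I_\nu-\tilde p\nu|\le\sqrt K$.

If $y$ maximizes $\gamma_\theta(y)(K-y)$, then $\gamma_\theta(y)=\tilde p(K-y)$, and (12) yields
$$C_\theta(\mathbf D)\le\mathbb E_{\mathbb Q}\big[\tilde p\nu(2K-2y-\nu)\big]+K^{3/2}\le\gamma_\theta(y)(K-y)+K^{3/2}.\tag{13}$$

For a throughput maximizer $\mathbf T$, put $N=K-\nu$. The drift rule implies $|I_\nu-pN|\le1$. For $0\le b\le K$ and $\sigma=\gamma_\eta(b)$, write
$$R=bI_\nu+\sigma(N-b)+(I_\nu-\sigma)(N-b).$$
The last product is at least $-(pb-\sigma)^2/(4p)-K$. Optional stopping gives $\mathbb E\,e^{-\eta(bI_\nu-\sigma\nu)}=1$. Hence
$$C_\eta(\mathbf T)\ge F-K,\qquad F:=\sigma(K-b)-\frac{(pb-\sigma)^2}{4p}.\tag{14}$$

Finally, suppose that $\gamma_\theta(y)=\gamma_\eta(b)=\sigma$, and put $v=\theta\sigma$. Then $y=\sigma M(v)/p$ and $b=\sigma M(\rho v)/p$, so
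$$F-\sigma(K-y)=\frac{\sigma^2}{4p}\Big[4M(v)-\big(1+M(\rho v)\big)^2\Big].\tag{15}$$
By (11), the bracket is positive for all $v$ if $\rho<\rho_p$. It is negative for some $v$ if $\rho>\rho_p$. It is also clear from (11) that $\rho_p<1$.

*Part 1.* Suppose that the claim fails. By Lemma 1, there are $K\to\infty$ and $\theta=\theta(K)$ with $U(0,K)>V(0,K)$. Pass to a subsequence along which $\theta K\to\alpha\in[0,\infty]$. We rule out each case.

*Case $0<\alpha<\infty$.* Take $y$ as in (13), and take $b\le y$ as in (15). Then $\theta y$ converges to the maximizer of $g(z)(\alpha-z)$. So $v$ converges to a point of $(0,\lambda)$, and $\sigma=\Theta(K)$. Thus (15) is $\Omega(K^2)$, which exceeds the error terms in (13) and (14).

*Case $\alpha=\infty$.* Fix $z>1$, and apply (14) at parameter $z^3/K$ with $b=K/z^2$. Since $\eta C_\eta$ is nondecreasing in $\eta$, eventually
$$\eta V(0,K)\ge K\Big[g(z)(1-z^{-2})-\frac p{4z}\Big]-z^3 .$$
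For $z$ large enough, this eventually exceeds $\rho\lambda K\ge\eta U(0,K)$.

*Case $\alpha=0$.* Put $\varepsilon=\eta K^2/8$. Hoeffding's lemma gives $\gamma_\eta(x)\ge px-\varepsilon$ on $[0,K]$. Consider a continuation state with drift $d=p(n-1)-s\ge0$. By (3),
$$L(s,n)\le\varepsilon-d+\max_{i\in\{0,1\}}L(s+i,n-1).$$
The drift falls by at least $p$ per step. So, at every state,
$$L\le\ell:=\varepsilon(1+\varepsilon/p)=o(\theta K^3).$$

Let $\Gamma=U-V$. Where $U(s,n)=sn$, we have $\Gamma=L\le\ell$. Elsewhere, (2)–(4) give
$$\Gamma(s,n)\le\max_{i\in\{0,1\}}\Gamma(s+i,n-1)-(\gamma_\eta-\gamma_\theta)\big(\Delta(s,n-1)\big).\tag{16}$$
Since $\gamma_\eta\ge\gamma_\theta$, it follows that $\Gamma\le\ell$ everywhere.

Eventually $\theta K\le1$, so $\gamma_\theta(x)\ge g(1)x$ on $[0,K]$. Every state reachable within $g(1)K/4$ steps then has $s<\gamma_\theta(n-1)$, and hence $U(s,n)>sn$. At these states, Lemma 2 and the policy that senses $\lfloor n/2\rfloor$ channels give
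$$\Delta(s,n-1)\ge\Delta(0,n-1)\ge\frac{U(0,n)}n\ge\frac{\lfloor n/2\rfloor\gamma_\theta(n/2)}n=\Omega(K).$$
The function $(\gamma_\eta-\gamma_\theta)(x)$ is nondecreasing for $x\ge0$. It is $\Omega(\theta x^2)$ on $[0,K]$, because $-g''$ is bounded away from zero on $[0,1]$. Applying (16) over these initial steps gives $\Gamma(0,K)\le\ell-\Omega(\theta K^3)<0$, a contradiction.

*Part 2.* Fix $v$ for which the bracket in (15) is negative. Define $\sigma=v/\theta$, $y$ and $b$ as there. Put
$$\tilde p=\gamma_\eta'(b),\qquad N_0=(b+\sigma/p)/2 .$$
Neither $\tilde p$ nor $\theta N_0$ depends on $\theta$. We can therefore choose $\theta$ proportional to $1/K$ so that $\tilde p(K-N_0)=pN_0$.

Let $\mathbb Q$ have idle probability $\tilde p$. The bounds $|I_\nu-pN|\le1$ and $\mathbb E_{\mathbb Q}|I_\nu-\tilde p\nu|\le\sqrt K$ give $\mathbb E_{\mathbb Q}|N-N_0|=O(\sqrt K)$. Now (12), applied with $(\eta,b)$ in place of $(\theta,y)$, yields
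$$C_\eta(\mathbf T)\le pN_0^2+(K-N_0)(\sigma-\tilde pb)+O(K^{3/2})=F+O(K^{3/2}).$$
The policy that senses exactly $\lfloor(K-y)^+\rfloor$ channels has $C_\theta\ge\sigma(K-y-1)$. By (15), this exceeds $C_\eta(\mathbf T)$ for large $K$. Apply Lemma 1.

*Part 3.* In the notation of Lemma 4, $M(v)\le J(w)$, and therefore
$$vM'(v)=e^w-M(v)\ge e^{J^{-1}(M(v))}-M(v).$$
The function $M_0$ satisfies this relation with equality, as one sees by putting $w=-\log(1-v)$. Thus $(\log M^{-1})'\le(\log M_0^{-1})'$. Integrating from $2\sqrt u-1$ to $u$ gives $\rho_p\ge\rho_0$.

As $p\to0$ we have $M(pv)\to M_0(v)$. So each ratio in (11) converges to its counterpart for $M_0$, and $\limsup\rho_p\le\rho_0$.

It remains to show $\rho_0\ge0.9$. Put $f(v)=M_0(v)-1=\sum_{k\ge1}v^k/(k+1)$. We need
$$f(0.9v)+\tfrac14f(0.9v)^2\le f(v).$$
The coefficient of $v^k$ in $f^2$ is $2(h_k-1)/(k+2)$, where $h_k$ is the $k$th harmonic number. So it suffices that
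$$1+\frac{(k+1)(h_k-1)}{2(k+2)}\le\Big(\frac{10}9\Big)^k .$$
For $k=1,\dots,4$ the left side equals $1,\frac{19}{16},\frac43,\frac{209}{144}$, and the inequality holds. For $k\ge5$ the left side is at most $(1+h_k)/2$. This bound is below $(10/9)^k$ at $k=5$ and has smaller increments thereafter. ∎

## IV. Results and Discussion

*Meaning for QoS.* Suppose that a policy has been tuned to the exact traffic statistics for a delay bound $D_{\max}$. By Theorem 1, a throughput-maximizing policy does at least as well at the bound $2D_{\max}$, to exponential order. In the wideband setting of Theorem 2, the bound $1.12\,D_{\max}$ suffices once $K$ exceeds a threshold that depends on $p$ but not on the traffic.

*The wideband constant.* For $M_0$, the ratio in (11) is approximately $0.9325$, $0.9324$ and $0.9326$ at $u=1.9$, $2$ and $2.1$. This suggests $\rho_0\approx0.932$. That value is numerical; the proved lower bound is $0.9$.

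*Integer period lengths.* The extremal instances in Theorem 1 have $K$ slightly above $3$. For an integer example, take $K=W=4$ and $p=1/2$. The policy $\mathbf T_0$ and the policy that stops at the first idle channel both have mean $17/8$. Their variances are $103/64$ and $71/64$. By the expansion used in Theorem 1, the best constant for integer $K$ lies in $[1/2,\,71/103]$. We have not determined it.

*Unequal idle probabilities.* Take $W=2$ and $K=4$, with independent channels that are idle with probabilities $p_1$ and $1/2$. Sensing both channels and stopping at the first idle one give the same mean, $2p_1+1$. The first policy has variance at least $1$, while the variance of the second tends to $0$ as $p_1\to1$. A slight increase in $K$ makes the first policy the unique throughput maximizer. The same expansion then shows that no $\rho>0$ is valid for all such instances.

## V. Conclusion

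On i.i.d. channels, and among policies that do not observe the queue, knowledge of the traffic improves the LD exponent of a throughput-maximizing policy by a factor of at most two. This factor is sharp over real period lengths. With $p$ fixed and $K=W\to\infty$, the worst-case factor tends to $1/\rho_p\in(1,10/9]$. With unequal idle probabilities the factor is unbounded, so QoS-specific optimization can matter much more in that setting.
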